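\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\dimension}{\textsc{dim}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}

\title{The Distributed Complexity of Maximal and\\ Nearly Maximal Cliques in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A clique of a hypergraph is a set of nodes any two of which lie in a common hyperedge. Kutten, Nanongkai, Pandurangan, and Robinson [DISC 2014] find a maximal clique in $\tilde O(D+\dimension)$ rounds in the server-client CONGEST model, where $D$ is the network diameter and $\dimension$ is the size of the largest hyperedge. They left open whether the second term can be made polylogarithmic.

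We show that it cannot, even if maximality is relaxed by a polynomial factor. Call a clique $C$ \emph{$\alpha$-maximal} if at most $\alpha|C|$ nodes either belong to $C$ or are adjacent to all of it. We prove that randomized algorithms in this model need $\Omega(n/(\alpha^3\log n))$ rounds to find such a clique, on $n$-node hypergraphs with $D\le 6$ and $\dimension=\Theta(n/\alpha)$.

For hypergraphs with polynomially many hyperedges, the cubic trade-off is the right one: we give a randomized algorithm with running time $O(D)+(1+\min\{\dimension/\alpha^2,\,n/\alpha^3\})\,n^{o(1)}$. For these hypergraphs we also find an exactly maximal clique in $O(D+\Delta\log n+\log^2 n)$ rounds, where $\Delta$ is the maximum degree. The bound of Kutten et al.\ thus improves to $\tilde O(D+\min\{\dimension,\Delta\})$, which is optimal in the worst case up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

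Many networks record membership in groups rather than links between pairs: stations share channels, clients share servers, and people share communities. Such a network is a hypergraph.\footnote{We write $n$ for the number of nodes, $m$ for the number of hyperedges, $\dimension$ for the size of the largest hyperedge, and $\Delta$ for the largest number of hyperedges containing one node. The notation $\tilde O$ hides factors polylogarithmic in $n$.} It determines a pairwise relation, that of having a group in common. This relation is stored implicitly, and no participant starts out knowing its own part of it.

In standard graphs, the basic symmetry breaking problems have fast distributed algorithms. A maximal independent set (MIS) can be found in $O(\log n)$ rounds~\cite{Luby}, which is optimal up to a factor $O(\log\log n)$~\cite{KS}. Kutten, Nanongkai, Pandurangan, and Robinson~\cite{KNPR} studied such problems in hypergraphs when messages are short. They obtained fast algorithms for coloring and maximal matching. For MIS, hitting set, and maximal clique they had no polylogarithmic bounds, and they asked for better algorithms or for lower bounds.

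We address this question for maximal clique. Two nodes are \emph{adjacent} if they share a hyperedge, and the task is to find an inclusion-wise maximal set of pairwise adjacent nodes. It is shown in~\cite{KNPR} that $\Omega(D)$ rounds are necessary. It is also shown there that $\tilde O(D)$ rounds suffice in the \emph{vertex-centric} model, in which adjacent nodes are directly linked. In the main model of that paper, the \emph{server-client} model, nodes communicate only through their hyperedges, and the bound is $\tilde O(D+\dimension)$.

\subsection{Main Results}

All our results concern randomized algorithms in the server-client CONGEST model (cf.\ Section~\ref{sec:prelim}). For a clique $C$, let $\ext(C)$ consist of $C$ and the nodes adjacent to every node of $C$. We call $C$ \emph{$\alpha$-maximal} if $|\ext(C)|\le\alpha|C|$. The $1$-maximal cliques are exactly the maximal ones, and an $\alpha$-maximal clique cannot be enlarged by more than a factor $\alpha$.

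\paragraph{Lower bound.}
Finding an $\alpha$-maximal clique takes $\Omega(n/(\alpha^3\log n))$ rounds, even if $D\le6$ and $m=O(\alpha n)$ (cf.\ Theorem~\ref{thm:lb} and Corollary~\ref{cor:lb}). On the hard instances this equals $\Omega(\dimension/(\alpha^2\log n))$. The problem therefore needs polynomially many rounds for every $\alpha\le n^{1/3-\epsilon}$, where $\epsilon>0$ is a constant. In these instances all but $O(\alpha^2)$ pairs of nodes are adjacent. A clique of $k=\Theta(n/\alpha)$ nodes is known in advance, yet it is hard to find any clique of $2k$ nodes.

\paragraph{A matching algorithm.}
If $m\le\poly(n)$, an $\alpha$-maximal clique can be found in
\[
O(D)+\bigl(1+\min\{\dimension/\alpha^2,\;n/\alpha^3\}\bigr)\,n^{o(1)}
\]
rounds (cf.\ Theorem~\ref{thm:ub}). For networks of polynomial size and diameter at most $6$, and $\alpha=n^{\gamma}$ with $0\le\gamma\le1/3$, the worst-case complexity is thus $n^{1-3\gamma\pm o(1)}$.

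\paragraph{Exactly maximal cliques.}
If $m\le\poly(n)$, a maximal clique can be found in $O(D+\Delta\log n+\log^2n)$ rounds, whatever the dimension (cf.\ Theorem~\ref{thm:ub}). Combined with~\cite{KNPR}, this gives $\tilde O(D+\min\{\dimension,\Delta\})$. Our lower bound for $\alpha=1$ is $\Omega(n/\log n)$ and has both $\dimension$ and $\Delta$ in $O(n)$, so the linear dependence on $\min\{\dimension,\Delta\}$ is necessary.

\subsection{Technical Overview and Other Related Work}

In the hard instances, the adjacency of two nodes can be witnessed in either of two parts of the network, and these parts are joined by few links. This device is familiar from the diameter lower bounds of Frischknecht, Holzer, and Wattenhofer~\cite{FHW} and of Holzer and Wattenhofer~\cite{HW}. Indeed, an $\Omega(n/\log n)$ bound for the special case $\alpha=1$ can be deduced from~\cite{HW}: in the hypergraph of closed neighborhoods of a graph, a maximal clique contains every node exactly when the graph has diameter at most two.

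An approximately maximal clique answers no such decision question, since the algorithm is free to choose which pairs to examine. We therefore plant non-adjacent pairs at random, and compare the probability that a pair is the only planted pair in the output with the probability that an ordinary pair is in the output. The comparison uses the Hellinger distance method of Bar-Yossef, Jayram, Kumar, and Sivakumar~\cite{BJKS}. As in the small-advantage bound for set disjointness of Braverman and Moitra~\cite{BM}, the information cost is linear in the small probability being compared. This explains the exponent three. A factor $\alpha^2$ is lost because the output contains only a $1/\alpha^2$ fraction of the pairs. A further factor $\alpha$ is lost because every hyperedge must be too small to be an answer.

Our algorithms first reduce to a set of nodes in which most pairs are adjacent. There, random neighbors can examine a pair on behalf of its endpoints. Helpers in dense neighborhoods play a similar role in the distance-2 coloring algorithm of Halld\'orsson, Kuhn, and Maus~\cite{HKM}. For larger $\alpha$ we compute a maximal clique of a random sample, which suffices by the sample-and-prune argument~\cite{KMVV}. Sampling alone saves only a factor of about $\alpha$ over $\dimension$. To save $\alpha^2$, we spread the work over the links of the unsampled nodes. The obstacle is that one pair may lie in very many hyperedges, and we remove these duplicates with expander decomposition and routing~\cite{GKS,CS}.

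Later work on the problems of~\cite{KNPR} has concentrated on MIS and matching~\cite{Harris,KZ,BBKO}. Adamson, Rosenbaum, and Spirakis~\cite{ARS} prove bandwidth lower bounds for enumerating triangles and simplices in hypergraphs, where the output itself is large. We know of no earlier improvement to the maximal clique algorithm of~\cite{KNPR}, and of no earlier bounds for the relaxed problem.

\section{Preliminaries}\label{sec:prelim}

In the server-client model, a hypergraph $\cH$ is represented by a bipartite network. It has a \emph{server} for each node, a \emph{client} for each hyperedge, and a link between $v$ and $e$ whenever $v\in e$. The network is connected and has diameter $D$. Servers and clients have distinct identifiers of $O(\log n)$ bits, and they know $n$ and $\alpha$. In each synchronous round, $B$ bits can be sent in each direction of each link. In the CONGEST model, $B=\Theta(\log n)$. Local computation is unrestricted. At the end, every server states whether it is in the clique.

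The \emph{server graph} $G$ has the nodes of $\cH$ as vertices and the adjacent pairs as edges. A \emph{non-neighbor} of $v$ is a node other than $v$ that is not adjacent to it. We write w.h.p.\ for probability $1-n^{-c}$, where the constant $c$ can be chosen freely. The notation $O^*$ hides factors $n^{o(1)}$.

For distributions $P,Q$ on a finite set, let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This is a metric, and $|\sqrt{P(\cE)}-\sqrt{Q(\cE)}|\le h(P,Q)$ for every event $\cE$. Entropy $H$ and mutual information $I$ are measured in bits. We use two known results.

\begin{lemma}[see \cite{BJKS}]\label{lem:info}
\begin{enumerate}
\item If $Z$ is a uniform bit and $Y$ has distribution $P_z$ given $Z=z$, then $I(Z;Y)\ge h(P_0,P_1)^2/2$.
\item If $Z_1,\dots,Z_r$ are independent given $W$, then $\sum_i I(Z_i;Y\mid W)\le H(Y)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Chang and Saranurak \cite{CS}]\label{thm:cs}
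On graphs with at most $\poly(n)$ vertices, the following can be done deterministically in the CONGEST model.
\begin{enumerate}
\item In $n^{o(1)}$ rounds, partition the vertices into \emph{clusters} so that at most $1/8$ of the edges join different clusters, and every cluster with more than one vertex induces a graph of conductance $n^{-o(1)}$.
\item In a graph of conductance $n^{-o(1)}$, deliver a set of $O(\log n)$-bit messages, addressed by identifier, in $O^*(\lambda)$ rounds. Here $\lambda\ge1$, and every vertex $x$ is the source and the destination of at most $\lambda\deg(x)$ messages.
\end{enumerate}
\end{theorem}

\section{Lower Bounds}\label{sec:lb}

The following theorem holds even if servers and clients share random bits and know the identifiers at the other ends of their links.

\begin{theorem}\label{thm:lb}
Let $g\ge4$ and $k$ be integers, let $n=gk$ and $B\ge\log_2 n$, and suppose that $k\ge2000g^2B$. There is a family $\cF$ of $n$-node hypergraphs with the following properties.
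\begin{enumerate}
\item Every member has $m\le gn$, $k\le\dimension\le k+1$, $\Delta\le g(k+1)$, $D\le6$, and at most $100g^2$ non-adjacent pairs of nodes.
\item An algorithm that, on every member, outputs a clique of at least $2k$ nodes with probability at least $2/3$ needs more than $k/(2000g^2B)$ rounds.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lb}
Let $\alpha\ge1$, and let $n/(\alpha^3\log n)$ exceed a sufficiently large constant. In the server-client CONGEST model, finding an $\alpha$-maximal clique with probability at least $2/3$ takes $\Omega(n/(\alpha^3\log n))$ rounds. This holds for hypergraphs with at most $n$ nodes, $m=O(\alpha n)$, $\dimension=\Theta(n/\alpha)$, $\Delta=O(n)$, and $D\le6$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lb} with $g=\lceil4\alpha\rceil$ and $k=\lfloor n/g\rfloor$. Let $C$ be a clique in a member of $\cF$. Each node outside $\ext(C)$ forms a non-adjacent pair with a node of $C$, and these pairs are distinct. Hence $|\ext(C)|\ge gk-100g^2\ge gk/2$. If $C$ is $\alpha$-maximal, then $|C|\ge gk/(2\alpha)\ge2k$. \qed
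\end{proof}

\subsection{The Hard Instances}

Partition the nodes into groups $X_1,\dots,X_g$ of size $k$. A \emph{cross pair} is a pair of nodes from different groups. For every cross pair $\pi=\{u,v\}$ the input has two bits, $x_\pi=(x(u,v),x(v,u))$. The hyperedges are the groups themselves and the sets
\[
e(v,j)=\{v\}\cup\{u\in X_j: x(u,v)=0\}\qquad\text{for all $j$ and all $v\notin X_j$.}
\]
The non-adjacent pairs are exactly the cross pairs with $x_\pi=(1,1)$. The identifiers of all servers and clients are fixed in advance.

Let $\cF$ consist of the instances that have at most $100g^2$ non-adjacent pairs and in which every $e(v,j)$ contains at least two nodes of $X_j$. The second condition makes the hyperedges distinct. It also gives a path of length four from $v$ to every server of $X_j$, through the clients $e(v,j)$ and $X_j$. Thus $D\le6$. The other bounds in part~1 of the theorem follow by counting.

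\emph{Module $j$} consists of the servers in $X_j$, the client $X_j$, and the clients $e(v,j)$. It \emph{owns} the bits $x(u,v)$ with $u\in X_j$, and these bits determine the initial states of all its members. The only links between modules are those from $v$ to $e(v,j)$. They do not depend on the input, and $2k(g-1)\le2n$ of them leave each module.

Put $\theta=8/k^2$. Independently for each cross pair $\pi$, choose a state $W_\pi\in\{\bot,1,2\}$ and the bits $x_\pi$ as follows.
\begin{itemize}
\item With probability $\theta$, set $W_\pi=\bot$ and $x_\pi=(1,1)$. We call such a pair \emph{planted}.
\item With probability $(1-\theta)/2$, set $W_\pi=1$ and $x_\pi=(Z,0)$ for a fresh uniform bit $Z$.
\item With probability $(1-\theta)/2$, set $W_\pi=2$ and $x_\pi=(0,Z)$ for a fresh uniform bit $Z$.
\end{itemize}
Given the vector $W$ of states, all input bits are independent.

The expected number of planted pairs is at most $\theta n^2/2=4g^2$, so it exceeds $100g^2$ with probability at most $0.04$. Each node of $X_j$ joins $e(v,j)$ independently with probability $3(1-\theta)/4\ge1/2$. The probability that some $e(v,j)$ gets fewer than two such nodes is therefore at most $n^2(k+1)2^{-k}<0.01$. Hence the random instance lies in $\cF$ with probability at least $0.95$.

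\subsection{Proof of Theorem~\ref{thm:lb}}

Suppose that an algorithm as in part~2 runs in $T\le k/(2000g^2B)$ rounds. We may assume $T\ge1$. Run it for $T$ rounds on the random instance, and let $C$ be the set of servers that have declared themselves in the clique. With probability at least $0.95\cdot2/3>1/2$, the set $C$ is a clique of at least $2k$ nodes. Fix the random bits of the algorithm so that this probability remains at least $1/2$.

Let $\Pi_j$ consist of all messages on the links leaving module $j$, in both directions, followed by the set $C$. It has at most $4nTB+n\le5nTB$ bits. Assign each cross pair $\pi$ to one of the two modules that own its bits, say module $j(\pi)$, and define
\[
I_\pi=I(x_\pi;\Pi_{j(\pi)}\mid W).
\]
Applying Lemma~\ref{lem:info}(2) to each module gives
\begin{equation}\label{eq:total}
\sum_\pi I_\pi\le g\cdot5nTB=5g^2kTB\le k^2/400 .
\end{equation}

Let $W_{-\pi}$ denote the states of the cross pairs other than $\pi$. Let $P^\pi_{ab}$ be the distribution of $(W_{-\pi},\Pi_{j(\pi)})$ when $x_\pi$ is set to $(a,b)$ and the other pairs are drawn as above. Let $\cE_\pi$ be the event that $C$ contains $\pi$ and contains no planted pair different from $\pi$. This event is determined by $(W_{-\pi},\Pi_{j(\pi)})$.

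\begin{lemma}\label{lem:pair}
For every cross pair $\pi$ and all $(a,b)\ne(1,1)$, we have $P^\pi_{ab}(\cE_\pi)\le2P^\pi_{11}(\cE_\pi)+98I_\pi$.
\end{lemma}

\begin{proof}
We omit the superscript. Put $\delta_1=h(P_{00},P_{10})$ and $\delta_2=h(P_{00},P_{01})$. Each of the states $W_\pi=1$ and $W_\pi=2$ has probability at least $1/4$. In either state, the free bit of $x_\pi$ is uniform and independent of $W_{-\pi}$. Lemma~\ref{lem:info}(1) therefore gives $I_\pi\ge(\delta_1^2+\delta_2^2)/8$. In particular, $\delta_1+\delta_2\le4\sqrt{I_\pi}$ and $\max\{\delta_1,\delta_2\}\le3\sqrt{I_\pi}$.

Observe that $\Pi_{j(\pi)}$ is the transcript of a deterministic protocol between two parties. One simulates module $j(\pi)$, the other simulates the remaining modules, and each finally announces its part of $C$. So the inputs producing a given transcript $t$ form a product of a set of inputs for each party. One party holds $a$ and the other holds $b$, and their remaining bits are independent given $W_{-\pi}=w$. Consequently $P_{ab}(w,t)=f(w,t,a)\,f'(w,t,b)$ for some nonnegative functions $f,f'$.

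It follows that $P_{00}P_{11}=P_{01}P_{10}$ pointwise. Since $h(P,Q)^2=2-2\sum\sqrt{PQ}$, we get
\[
h(P_{00},P_{11})=h(P_{01},P_{10})\le\delta_1+\delta_2\le4\sqrt{I_\pi}.
\]
By the triangle inequality, $h(P_{ab},P_{11})\le7\sqrt{I_\pi}$. Hence $\sqrt{P_{ab}(\cE_\pi)}\le\sqrt{P_{11}(\cE_\pi)}+7\sqrt{I_\pi}$, and squaring proves the lemma. \qed
\end{proof}

We now sum over the cross pairs. If $\pi$ is planted and $\cE_\pi$ holds, then $\pi$ is the only planted pair in $C$. These events are disjoint for different $\pi$, so
\begin{equation}\label{eq:planted}
\sum_\pi P^\pi_{11}(\cE_\pi)\le1/\theta=k^2/8 .
\end{equation}
On the other hand, a clique $C$ of at least $2k$ nodes contains at least $|C|(|C|-k)/2\ge k^2$ cross pairs. None of them is planted, and $\cE_\pi$ holds for each of them. By Lemma~\ref{lem:pair}, \eqref{eq:total}, and~\eqref{eq:planted},
\[
\frac{k^2}{2}\le\sum_\pi\Pr[\cE_\pi\text{ holds and $\pi$ is not planted}]
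\le\sum_\pi\bigl(2P^\pi_{11}(\cE_\pi)+98I_\pi\bigr)
\le\frac{k^2}{4}+\frac{98k^2}{400}<\frac{k^2}{2}.
\]
This contradiction proves Theorem~\ref{thm:lb}. \qed

\section{Distributed Algorithms for Maximal Clique}\label{sec:ub}

\begin{theorem}\label{thm:ub}
Suppose that $m\le\poly(n)$. In the server-client CONGEST model, the following can be found w.h.p.
\begin{enumerate}
\item A maximal clique, in $O(D+\Delta\log n+\log^2n)$ rounds.
\item For any $\alpha\ge1$, an $\alpha$-maximal clique, in $O(D)+O^*(1+\min\{\dimension/\alpha^2,\,n/\alpha^3\})$ rounds.
\end{enumerate}
\end{theorem}

Both parts use the two lemmas of Section~\ref{sec:dense}. Throughout, $c$ is a sufficiently large constant.

\subsection{Reduction to Adjacency Tests in a Dense Graph}\label{sec:dense}

Elect a server $s$ as leader in $O(D)$ rounds~\cite{KPPRT}. Our clique will contain $s$, so only $s$, its neighbors in $G$, and their clients remain active. They are spanned by a tree of depth three. Using this tree, in $O(1)$ rounds we can broadcast a value, compute a sum or a maximum, or number any set of active servers consecutively.

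Once the servers have told their numbers to their clients, a server can \emph{look up} a number in two rounds by asking all its clients. It learns whether it shares a client with the server of that number and, if so, which one.

\begin{lemma}\label{lem:dense}
In $O(\log^2n)$ further rounds we can find w.h.p.\ a clique $C\ni s$ and the set $U=\ext(C)\setminus C$ such that every node of $U$ has at most $|U|/4$ non-neighbors in $U$.
\end{lemma}

\begin{proof}
Start with $C=\{s\}$ and repeat the following while $U\neq\emptyset$. Number $U$, and let each of its nodes look up $c\ln n$ independent uniform numbers. If some node finds that more than $1/8$ of its samples are non-neighbors, add one such node to $C$. Its clients notify their members, which updates $U$. If there is no such node, stop.

By Chernoff bounds, w.h.p.\ every added node has at least $|U|/16$ non-neighbors in $U$, and we do not stop while some node has more than $|U|/4$. So there are $O(\log n)$ iterations, each of $O(\log n)$ rounds. \qed
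\end{proof}

Fix $C$ and $U$, and put $\mu=|U|$. If $\mu=0$ we are done. Otherwise, $C\cup K$ is a maximal clique of $G$ for every maximal clique $K$ of $G[U]$. Given $M\subseteq S\subseteq U$, a \emph{test} on $S$ tells every $v\in S$ whether $M$ contains a non-neighbor of $v$. The next lemma is the MIS algorithm of Afek et al.~\cite{Afek}, run on the complement graph.

\begin{lemma}\label{lem:tests}
A maximal clique of $G[S]$ can be found w.h.p.\ with $O(\log^2n)$ tests on $S$.
\end{lemma}

\begin{proof}
We compute an MIS of the complement of $G[S]$. In this proof, neighbors and degrees refer to that graph, restricted to the undecided nodes. Let $t$ run through the powers of two from $2^{\lceil\log_2 n\rceil}$ down to $1$. For each $t$, repeat the following $c\ln n$ times. Mark every undecided node with probability $1/(2t)$. Marked nodes with no marked neighbor join the set, and their neighbors are discarded. This takes two tests.

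Suppose that all degrees are at most $t$ and that $v$ has degree more than $t/2$. With probability at least $\frac t2\cdot\frac1{2t}(1-\frac1{2t})^{2t}\ge\frac1{16}$, exactly one neighbor of $v$ is marked and that neighbor joins. So w.h.p.\ all degrees are at most $t/2$ after the repetitions for $t$. At the end the undecided nodes are isolated, and they all join. \qed
\end{proof}

\subsection{$O(D+\Delta\log n+\log^2n)$ Time for Maximal Clique}

Let $L(v)$ be the list of identifiers of the hyperedges containing $v$. A node $u$ is a non-neighbor of $v$ exactly when $L(u)\cap L(v)=\emptyset$. We distribute the lists in $O(\Delta\log n)$ rounds, as follows.
\begin{enumerate}
\item Every $v\in U$ sends $L(v)$ to all its clients.
\item Every $w\in U$ looks up $c\ln n$ independent uniform nodes of $U$. For each sampled neighbor $u$, it fetches $L(u)$ from a client that they share.
\item Every $w\in U$ forwards the fetched lists to all its clients.
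\end{enumerate}
Two non-adjacent nodes $u,v\in U$ have at least $\mu/2$ common neighbors in $U$. The probability that none of these samples $u$ is at most $(1-1/\mu)^{(\mu/2)c\ln n}\le n^{-c/2}$. So w.h.p., for every such ordered pair, some client of $v$ holds both $L(u)$ and $L(v)$.

A test on $U$ now takes $O(1)$ rounds. The bit saying whether $u\in M$ follows the routes taken by $L(u)$, which puts $O(\log n)$ bits on each link. Each client then tells each member $v\in U$ whether it holds a list $L(u)$ with $u\in M$ and $L(u)\cap L(v)=\emptyset$. Lemmas~\ref{lem:dense} and~\ref{lem:tests} give part~1 of Theorem~\ref{thm:ub}.

\subsection{$O(D)+O^*(1+\min\{\dimension/\alpha^2,n/\alpha^3\})$ Time for $\alpha$-Maximal Clique}

Compute $d=\max_e|e\cap U|$. If $d\ge\mu/\alpha$, output $C\cup(e\cap U)$ for a hyperedge $e$ attaining the maximum. This clique is $\alpha$-maximal, because $|C|+\mu\le\alpha(|C|+d)$. We may therefore assume $1\le d<\mu/\alpha$. Set
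\[
q=\max\Bigl\{1,\Bigl\lfloor\frac{\alpha-1}{c\ln n}\Bigr\rfloor\Bigr\},\qquad
\tau=1+\frac d{q^2},\qquad
\kappa=\Bigl\lceil\frac\mu d\Bigr\rceil .
\]
Since $d\le\min\{\dimension,n/\alpha\}$ and $q=\Omega(\alpha/\log n)$, it suffices to finish in $O^*(\tau)$ rounds.

We describe the algorithm with unlimited shared randomness, which Newman's argument~\cite{Newman} removes. Indeed, there are only $2^{\poly(n)}$ choices of the labeled network, $s$, and $C$. So there is a list of $\poly(n)$ strings such that, for every choice, the algorithm succeeds w.h.p.\ with a uniform string from the list. Everyone computes the same list locally, and $s$ broadcasts a random index.

Let $S$ contain each node of $U$ independently with probability $1/q$.

\begin{lemma}\label{lem:sample}
W.h.p., $C\cup K$ is $\alpha$-maximal for every maximal clique $K$ of $G[S]$.
\end{lemma}

\begin{proof}
If $q=1$, then $S=U$ and $C\cup K$ is maximal. Otherwise $1/q\ge c\ln n/(\alpha-1)$. For $K\subseteq U$, let $Y(K)$ be the set of nodes of $U\setminus K$ adjacent to all of $K$. If $|Y(K)|>(\alpha-1)(|K|+1)$, then $S$ misses $Y(K)$ with probability at most $n^{-c(|K|+1)}$. By a union bound, w.h.p.\ this happens for no $K$. A maximal clique $K$ of $G[S]$ has $S\cap Y(K)=\emptyset$. As $|C|\ge1$, it satisfies $|\ext(C\cup K)|=|C|+|K|+|Y(K)|\le\alpha(|C|+|K|)$. \qed
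\end{proof}

By Lemma~\ref{lem:tests}, it remains to perform one test on $S$ in $O^*(\tau)$ rounds. We need a routine consequence of expander routing. The naming of vertices by classes follows~\cite{CPZ}.

\begin{lemma}\label{lem:agg}
Let $P$ be a graph with at most $\poly(n)$ vertices and conductance $n^{-o(1)}$.
\begin{enumerate}
\item Suppose the vertices have nonnegative integer weights, at most $\poly(n)$ and not all zero. After $O^*(1)$ rounds, every vertex can address a random vertex, chosen with probability proportional to its weight up to a factor $2$.
\item Suppose every vertex $x$ holds at most $\lambda\deg(x)$ key-value pairs of $O(\log n)$ bits, where $\lambda\ge1$. In $O^*(\lambda)$ rounds, w.h.p., the pairs with each key can be replaced by a single pair carrying the sum of their values, so that every $x$ holds $O^*(\lambda)\deg(x)$ pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
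The diameter of $P$ is $n^{o(1)}$. Round the positive weights down to powers of two, which gives $O(\log n)$ weight classes. Using a BFS tree, number each class consecutively and announce the class sizes. A class and a number within it serve as the identifier of a vertex. This proves part~1.

For part~2, take the degrees as weights. Fresh shared randomness assigns an independent random vertex $F(y,z)$ to each key $y$ and bit string $z$. Each vertex first merges its own pairs with equal keys, and tags every pair with its identifier, padded to a common length $O(\log n)$. Then we repeat the following until the tags are empty: delete the last bit of every tag, send each pair with key $y$ and tag $z$ to $F(y,z)$, and merge the pairs with equal key and tag.

In each step, at most two pairs have the same key and tag. So by Chernoff bounds every $x$ receives $O(\lambda\deg(x)+\log n)$ pairs, and Theorem~\ref{thm:cs}(2) applies. \qed
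\end{proof}

Consider a test with a set $M\subseteq S$. A \emph{token} is an ordered pair $(v,u)$ of distinct adjacent nodes with $v\in S$ and $u\in M$. The node $v$ has a non-neighbor in $M$ exactly when there are fewer than $|M\setminus\{v\}|$ tokens $(v,\cdot)$. Steps~1--3 below place at least one copy of every token on a server of $U$, with $O^*(\kappa\tau)$ copies per server. Step~4 counts the distinct tokens.

\paragraph{Step 1: peeling the large hyperedges.}
Every client $e$ keeps a set $R_e$, initially $e\cap U$. In each \emph{layer}, form the bipartite graph that joins every client with $|R_e|>4q$ to the servers of $R_e$, and decompose it by Theorem~\ref{thm:cs}(1). Such a client is \emph{served} if at least half of $R_e$ lies in its cluster. A served client creates all tokens that have both entries in $R_e$ and at least one entry in its cluster. It then deletes the servers of its cluster from $R_e$.

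At most $1/4$ of the edges are incident to unserved clients, so at least $3/8$ of the edges are deleted. After $O(\log n)$ layers, $|R_e|\le4q$ for every $e$. Each token has now been created by some client or has both entries in some final $R_e$. The clusters and the sets $R_e$ do not depend on $S$.

\paragraph{Step 2: moving the created tokens to servers.}
Fix a layer and a cluster $P$ containing a served client, and let $R_e$ denote the sets at the start of that layer. Note that $\mu\ge d>4q$. W.h.p., every served client $e$ has $|R_e\cap S|=O(|R_e|\log n/q)$. Since $|R_e|\le\min\{d,2\deg_P(e)\}$, it creates at most
\begin{equation}\label{eq:created}
|R_e\cap S|^2=O(\tau\log^2n)\deg_P(e)
\end{equation}
tokens. Using the tokens as keys, Lemma~\ref{lem:agg}(2) removes all duplicates within $P$ in $O^*(\tau)$ rounds.

Give each server $w$ of $P$ the weight $\omega(w)=\min\{\deg_P(w),\kappa\}$, and let $\omega(P)$ be the total weight.

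\begin{lemma}\label{lem:distinct}
W.h.p., the clients of $P$ create $O(\tau\log^2n)\,\omega(P)$ distinct tokens.
\end{lemma}

\begin{proof}
Call a server $w$ \emph{heavy} if $\deg_P(w)>\kappa$. Suppose first that $P$ has at most $q$ heavy servers. A served client has more than $2q$ edges in $P$, so at least half of them lead to servers that are not heavy. The degrees of the served clients thus sum to at most $2\omega(P)$, and the bound follows from~\eqref{eq:created}.

Otherwise $\omega(P)\ge q\kappa$. Each token has an entry $v\in S$ that is joined in $P$ to the client creating it; charge the token to $v$. A server $v$ is charged $O(d\log n/q)$ tokens by each client joined to it in $P$. It is also charged at most $2|S|=O(\mu\log n/q)=O(\kappa d\log n/q)$ distinct tokens in total. So it is charged $O(d\log n/q)\,\omega(v)$ distinct tokens.

The sum $\sum_{v\in S\cap P}\omega(v)/\kappa$ has independent terms in $[0,1]$ and mean $\omega(P)/(q\kappa)\ge1$. Hence w.h.p.\ $\sum_{v\in S\cap P}\omega(v)=O(\omega(P)\log n/q)$. Multiplying the two bounds proves the lemma. \qed
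\end{proof}

Send each distinct token to an independent random server of $P$, chosen by Lemma~\ref{lem:agg}(1) with the weights $\omega$. W.h.p., a server $w$ receives $O^*(\tau)\,\omega(w)$ tokens. Since $\omega(w)\le\deg_P(w)$, the routing takes $O^*(\tau)$ rounds. The clusters of a layer are disjoint and work in parallel. Since $\omega(w)\le\kappa$, each server receives $O^*(\kappa\tau)$ tokens over all layers.

\paragraph{Step 3: the remaining tokens.}
Now let $R_e$ denote the final sets, which have size at most $4q$. For $v\in S$, let $A(v)$ be the union of the sets $R_e$ containing $v$. Using shared randomness, choose a set $Z_v$ that contains each node of $U$ independently with probability $1/q$. Every client $e$ with $v\in R_e$ sends $v$ the sets $R_e\cap M$ and $R_e\cap Z_v$, which w.h.p.\ have size $O(\log n)$. The server $v$ creates the tokens $(v,u)$ with $u\in A(v)\cap M$. There are $O(|A(v)|/q+\log n)$ of them.

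If $v$ has only $O(\log n)$ tokens, it keeps them. Otherwise $|A(v)|\ge cq\ln n$, so w.h.p.\ $|A(v)\cap Z_v|\ge|A(v)|/(2q)$. In this case $v$ divides its tokens evenly among the nodes of $A(v)\cap Z_v$. It sends $O(1)$ tokens to each, through a client that reported that node.

A link from $v$ to $e$ carries $O(|R_e\cap Z_v|)$ tokens, and a link from $e$ to a recipient carries $O(|R_e\cap S|)$. So this step takes $O(\log n)$ rounds. W.h.p., a server lies in $Z_v$ for $O(\mu/q^2+\log n)$ nodes $v\in S$. As $\mu/q^2\le\kappa\tau$, it receives $O^*(\kappa\tau)$ tokens.

\paragraph{Step 4: counting.}
Using shared randomness, let $Q$ contain each edge of $G[U]$ independently with probability $p=\min\{1,c\ln n/d\}$. W.h.p., every server has $O(\log n)$ neighbors in $Q$ within each of its hyperedges. The clients report these neighbors, and every edge of $Q$ is routed through the common client with the smallest identifier. One round of communication on $Q$ thus costs $O(\log n)$ rounds.

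Let $X\subseteq U$ with $|X|\le\mu/2$. By Lemma~\ref{lem:dense}, every node of $X$ has at least $\mu/4$ neighbors in $U\setminus X$. Either $p=1$ or $\mu p\ge c\ln n$. By Chernoff bounds and a union bound, w.h.p.\ at least $|X|\mu p/8$ edges of $Q$ leave every such $X$, and all degrees in $Q$ are at most $2\mu p$. Hence $Q$ has conductance $\Omega(1)$ and minimum degree at least $\mu p/8\ge\kappa/16$.

Every server $w$ therefore holds $O^*(\tau)\deg_Q(w)$ tokens. Apply Lemma~\ref{lem:agg}(2) on $Q$ to remove all remaining duplicates. Replace each token $(v,u)$ by the key $v$ with value $1$, apply the lemma again, and route each sum to its node $v$. After $|M|$ has been broadcast, $v$ knows the outcome of the test.

All four steps take $O^*(\tau)$ rounds. Together with Lemmas~\ref{lem:dense}, \ref{lem:tests}, and~\ref{lem:sample}, this proves part~2 of Theorem~\ref{thm:ub}. \qed

\section{Concluding Remarks and Open Problems}

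For maximal clique, the difficulty observed in~\cite{KNPR} is inherent in the server-client model. Our hard instances can be solved exactly in polylogarithmic time in the vertex-centric model. In the server-client model they need polynomial time, even when maximality is relaxed by a factor $n^{1/3-\epsilon}$. The argument depends on the fact that non-adjacency is the absence of a hyperedge, which no single client can witness. It gives no lower bound for hypergraph MIS, where every conflict is witnessed by a client.

Two quantitative questions remain. Can the factor $n^{o(1)}$ in Theorem~\ref{thm:ub} be made polylogarithmic? And what is the right dependence on $\Delta$ when $\alpha$ is large? Our instances give $\Omega(\Delta/(\alpha^3\log n))$, and we do not know a matching algorithm.

\end{document}
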